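\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lbb}{\lambda_{\mathrm{bb}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title[The worst-case loss of bang-bang harvesting]{The worst-case loss of bang-bang harvesting in monotone compensatory stochastic population models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the harvesting of one population that evolves in discrete time in an i.i.d.\ environment. Recruitment is nondecreasing and per-capita growth is nonincreasing in the population size, and standard integrability, persistence and self-limitation conditions hold. Concavity is not assumed. Let $x_1$ be the escapement that gives the deterministic maximum sustainable yield, and let $r_s$ be the largest self-sustaining level. A bang-bang strategy is known to maximize the expected long term yield if $x_1\le r_s$, and Hening suggested that such strategies are optimal in general.

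We show that they can lose an arbitrarily large factor, and we find the worst case up to an additive constant. Over the models with $x_1/r_s\le R$, the supremum of the ratio of the optimal yield to the best bang-bang yield lies between $\log^*R-5$ and $\log^*R+62$, where $\log^*$ is the iterated logarithm. A similar upper bound holds for populations that can decline when rare, and so have no self-sustaining level. Neither monotonicity assumption can be dropped.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Deciding how much of a fluctuating population to harvest is a basic problem of resource management. The simplest answer is a bang-bang, or constant-escapement, strategy: one fixes a threshold and removes, every year, the part of the population that exceeds it. A large body of theory supports this choice. In discrete time it maximizes the discounted harvest when recruitment is increasing and concave \citep{R79,MS80}. For one-dimensional diffusions, under conditions on the shape of the drift, threshold rules maximize the asymptotic yield \citep{HNUW19,AH22,EMS26}. The unrefereed report of \citet{S26} announces a discrete-time version with a quota, including the long-run average, by an induction that propagates concavity. Non-concave growth has been studied in the discounted setting by \citet{MM83} and \citet{MR06}, whose interest is in whether optimal management conserves the stock or exhausts it.

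The work closest to ours is that of \citet{H21}, who extended the steady state analysis of \citet{R78} from multiplicative noise to general equations $X_{t+1}=F(X_t,\xi_{t+1})$. Two population levels appear there. The first is the escapement $x_1$ at which the averaged deterministic model attains its maximum sustainable yield. The second is the largest self-sustaining level $r_s$, that is, the largest level from which the population almost surely does not decline. If $x_1$ is self-sustaining, the threshold $x_1$ is optimal \citep[Theorem 3.1]{H21}. Section 3.3 of that paper suggests that bang-bang strategies are probably optimal in general.

We determine how far this optimality theorem can be extended. We work with models in which the recruitment $F(x,\xi)$ is nondecreasing in $x$ and the per-capita growth $F(x,\xi)/x$ is nonincreasing in $x$. This is the classical setting for convergence to a stationary distribution (\citealp{E84}; \citealp[Theorem A.1]{H21}). It excludes overcompensation and Allee effects, but it does not require concavity. The precise assumptions are (A1)--(A5) below. Write $\lambda^*$ for the optimal expected long term yield and $\lbb$ for the best yield of a bang-bang strategy. Our main result is that, in this class and for every $R>1$,
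\[
\log^*R-5\ \le\ \sup\left\{\frac{\lambda^*}{\lbb}:\frac{x_1}{r_s}\le R\right\}\ \le\ \log^*R+62 .
\]
Here $\log^*R$ is the number of times the logarithm must be applied to $R$ to reach a number that is at most $1$. We know of no earlier result that determines the size of this loss.

\subsection*{The lower bound.}
For every $k\ge2$ we construct a model with smooth, strictly increasing recruitment in which a strategy with $k$ escapement levels earns at least $k-1$ times as much as any threshold. Rare good years move the population up from one level to the next, and every level contributes about the same yield. A single threshold can exploit only one of them. Thus bang-bang strategies are not optimal in this class, even up to a constant factor.

\subsection*{The upper bound.}
The levels of our example are separated by a tower of exponentials. We prove that this is unavoidable, even against randomized and history-dependent strategies. The same proof covers populations whose growth factor $f(0,\xi)$ at zero density can be less than $1$. These have no self-sustaining level, and we get $\lambda^*\le(\log^*\sigma^{-2}+62)\lbb$ with $\sigma^2=\E[((1-f(0,\xi_1))^+)^2]$. We have not optimized the additive constants, which dominate $\log^*R$ for all realistic $R$.

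\subsection*{The role of the assumptions.}
If per-capita growth may increase, the ratio $\lambda^*/\lbb$ is unbounded already for $R=2$. If recruitment may decrease, the worst-case ratio is at least of order $\sqrt R$. Our examples do not have multiplicative noise, and we leave open whether the ratio is bounded in that subclass of (A1)--(A5).

\section{Stochastic population dynamics}

Without harvesting the population follows
\[
X_{t+1}=F(X_t,\xi_{t+1})=X_tf(X_t,\xi_{t+1}).
\]
We abbreviate the random variables $F(x,\xi_1)$ and $f(x,\xi_1)$ by $F(x)$ and $f(x)$, and we write $a\wedge b=\min(a,b)$. Except in Section \ref{s:assumptions}, we assume the following.
\begin{itemize}
\item[\textbf{(A1)}] The environments $\xi_1,\xi_2,\dots$ are i.i.d.\ elements of a Polish space $E$.
\item[\textbf{(A2)}] The function $f:[0,\infty)\times E\to(0,\infty)$ is measurable, and continuous in $x$.
\item[\textbf{(A3)}] $\E f(0)<\infty$, $\E\ln f(x)>0$ for some $x>0$, and $\E f(x)<1$ for all large $x$.
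\item[\textbf{(A4)}] (Monotonicity) $F(\cdot,\xi)$ is nondecreasing for every $\xi$.
\item[\textbf{(A5)}] (Compensation) $f(\cdot,\xi)$ is nonincreasing for every $\xi$.
\end{itemize}
We often use (A5) in the form
\begin{equation}\label{e:star}
F(sx,\xi)\ge sF(x,\xi),\qquad 0\le s\le1 .
\end{equation}

Put $\eps(x)=\E f(x)-1$ and $\bar G(x)=x\eps(x)$. The function $\eps$ is continuous and nonincreasing, and $\eps(0)>0$ by Jensen's inequality. Let $K$ be its smallest zero. Let $x_1\in(0,K)$ be the smallest maximizer of $\bar G$, so that $M_{\det}=\bar G(x_1)$ is the deterministic maximum sustainable yield. A level $x>0$ is \textit{self-sustaining} if $\PP(f(x)\ge1)=1$. We let $r_s$ be the supremum of these levels, with $r_s=0$ if there are none. Every level in $(0,r_s]$ is self-sustaining. Finally, set
\[
\tow(0)=1,\quad \tow(n+1)=e^{\tow(n)},\quad \log^*R=\min\{n\ge0:\tow(n)\ge R\}.
\]

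\subsection{Harvesting}
Fix an initial return $Y_0>0$. In year $t$ a \textit{strategy} chooses an escapement $X_t\in[0,Y_t]$ and harvests $Y_t-X_t$. The next return is $Y_{t+1}=F(X_t,\xi_{t+1})$. The choice may be randomized and may depend on the past, as long as $\xi_{t+1}$ is independent of the history up to year $t$. The \textit{yield} of a strategy is
\[
\lambda=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[Y_t-X_t],
\]
and $\lambda^*$ is the supremum of the yields of all strategies. For a given strategy and a bounded Borel function $\varphi$ we write
\[
\av{\varphi}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\varphi(X_t).
\]
This functional is monotone and subadditive. Since $\E Y_{t+1}=\E X_t+\E\bar G(X_t)$, a telescoping sum gives
\begin{equation}\label{e:prod}
\lambda\le\av{\bar G^+}\le M_{\det}.
\end{equation}
This is the argument of \citet{R78} and \citet[Theorem 3.1]{H21}.

\subsection{Bang-bang strategies}
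The bang-bang strategy with threshold $w>0$ is $X_t=Y_t\wedge w$. We denote by $\lbb$ the supremum of its yield over all $w$. Let $X^w_t$ be its escapement chain started from $X^w_0=w$. The next lemma collects routine facts and is proved in Appendix \ref{s:app}.

\begin{lm}\label{l:basic}
The law of $X^w_t$ converges weakly to an invariant probability measure $\pi_w$ on $[0,w]$. Put $H(w)=\int\E(F(x)-w)^+\,\pi_w(dx)$.
\begin{itemize}
\item[(a)] We have $H(w)=\pi_w(\bar G)\ge\eps(w)\int x\,\pi_w(dx)$. If $w$ is self-sustaining, then $H(w)=\bar G(w)$.
\item[(b)] If $\psi$ is continuous and nondecreasing on $[0,\infty)$, and $1$-Lipschitz on $[w,\infty)$, then
\[
H(w)\ge\int\big(\E\psi(F(x))-\psi(x)\big)\,\pi_w(dx).
\]
\item[(c)] If $w\le v$ and $0<s\le1$, then $\pi_w([sw,w])\ge\pi_v([sv,v])$.
\item[(d)] The yield of the threshold $w$ is at most $H(w)$, with equality if $w<K$. Moreover, $\lbb>0$.
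\end{itemize}
\end{lm}

The following comparison says that, as far as the states below $w$ are concerned, nothing is gained by letting the population exceed $w$. Its proof is the usual verification argument of dynamic programming.

\begin{lm}\label{l:comp}
Let $\varphi:[0,w]\to[0,\infty)$ be nondecreasing and right-continuous. For every strategy, even with a random initial escapement,
\[
\av{\varphi\1_{[0,w]}}\le\pi_w(\varphi).
\]
\end{lm}
\begin{proof}
Fix $\beta\in(0,1)$. Let $V(x)$ be the expected $\beta$-discounted sum of $\varphi$ along the threshold-$w$ chain started from $x\wedge w$. By (A4), $V$ is nondecreasing, and $0\le V\le V(w)$. Therefore
\[
V(x)\ge(\varphi\1_{[0,w]})(x)+\beta\,\E V(F(x)),\qquad x\ge0 .
\]
Indeed, this is an equality for $x\le w$, and for $x>w$ the left side is the maximum of $V$. Any strategy has $X_{t+1}\le F(X_t,\xi_{t+1})$, so
\[
\E(\varphi\1_{[0,w]})(X_t)\le\E V(X_t)-\beta\,\E V(X_{t+1}).
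\]
Averaging over $t$ gives $\av{\varphi\1_{[0,w]}}\le(1-\beta)V(w)$. As $\beta\uparrow1$, the upper limit of the right side is at most $\limsup_t\E\varphi(X^w_t)$. This is at most $\pi_w(\varphi)$ because $\varphi$ is upper semicontinuous.
\end{proof}

\section{A population that needs many thresholds}

\begin{thm}\label{t:lower}
For every integer $k\ge2$ there is a model with $k+1$ environmental states that satisfies \textup{(A1)--(A5)} and has the following properties.
\begin{itemize}
\item[1)] $x_1/r_s\le\tow(k+3)$.
\item[2)] A stationary strategy $X_t=u(Y_t)$, with $u$ continuous and nondecreasing, has yield at least $(k-1)\lbb$.
\item[3)] For every $\xi$, the function $F(\cdot,\xi)$ is bounded, continuously differentiable and strictly increasing, and $f(\cdot,\xi)$ is strictly decreasing.
\end{itemize}
\end{thm}

By 3), the model satisfies all the hypotheses of \citet[Theorem A.1]{H21}. We first build a piecewise linear model and smooth it afterwards.

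\subsection{The model}\label{s:model}
Let $Q_0=100$, $Q_{n+1}=\exp(Q_n^2)$ and $c=1/Q_k$. For $1\le n\le k$ put
\[
b_n=cQ_n,\qquad \mu_n=\prod_{j=n}^{k-1}\frac1{Q_j},\qquad v_n=1-\frac5{Q_{n-1}},\qquad z_n=\frac{v_n}{\mu_nb_n}.
\]
The $z_n$ will be the escapement levels. At level $z_n$ the population will grow at rate $b_n\le1$ and spend a fraction of the time close to $\mu_n$. The ratios $L_n=z_n/z_{n+1}=(v_n/v_{n+1})Q_{n+1}$ satisfy
\begin{equation}\label{e:L}
Q_{n+1}/2\le L_n\le Q_{n+1},\qquad 1\le n<k .
\end{equation}
In particular $z_1>z_2>\dots>z_k$. Set $L_0=2$ and $\bar z=(1+b_1)z_1$. There are three kinds of years.
\begin{itemize}
\item A \textit{crash} has probability $c$ and recruitment $x\wedge z_k$.
\item For $1\le n<k$, a \textit{boom of type $n$} has probability $c/Q_n$ and recruitment $\max\{x\wedge\bar z,\ (L_nx)\wedge z_n\}$.
\item An \textit{ordinary year} has the remaining probability, which is at least $1-2c$, and recruitment
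\[
\Phi(x)=\max_{1\le n\le k}(1+b_n)(x\wedge z_n).
\]
\end{itemize}
Each map is a maximum of functions of the form $(ax)\wedge b$, so (A4) and (A5) hold. All the maps take values in $[0,\bar z]$ and are linear on $[0,z_k]$. On $[0,\bar z]$ only a crash can decrease the population, and it cannot do so on $[0,z_k]$. Hence (A1)--(A3) hold and $z_k$ is self-sustaining.

Define $u(y)=y$ on $[0,z_k]$, $u(y)=z_n$ on $[z_n,z_{n-1}/2]$ for $2\le n\le k$, and $u(y)=z_1$ on $[z_1,\infty)$. Interpolate linearly on the remaining intervals. Then $u$ is continuous and nondecreasing, and $u(y)\le y$.

\begin{lm}\label{l:good}
The strategy $u$ has yield at least $k-\frac12$. This remains true if $F$ is replaced by any $\tilde F$ with $F\le\tilde F\le2F$.
\end{lm}
\begin{proof}
Almost surely the escapement reaches $[z_k,\infty)$, and after the next crash it equals $z_k$. From a level $z_n$, a crash leads to $z_k$ and a boom of type $n-1$ leads to $z_{n-1}$. In every other year the return is at least $z_n$, and for $n\ge2$ it is at most $z_{n-1}/4$ by \eqref{e:L}. The escapement then stays at $z_n$. None of these transitions changes if the returns are multiplied by factors in $[1,2]$.

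Let $m_n$ be the stationary probability that this finite chain is at or above $z_n$, with $m_0=0$. Then $m_k=1$. Balancing the flows between the two sides of the gap $(z_{n+1},z_n)$ gives $cm_n=(c/Q_n)(m_{n+1}-m_n)$. Hence $m_n=\prod_{j=n}^{k-1}(Q_j+1)^{-1}$, and
\[
m_n-m_{n-1}\ge\mu_n\Big(1-\sum_{j\ge n-1}\frac1{Q_j}\Big)\ge\mu_n\Big(1-\frac2{Q_{n-1}}\Big).
\]
An ordinary year at level $z_n$ gives a harvest of at least $b_nz_n=v_n/\mu_n$. The yield is therefore at least $(1-2c)\sum_{n=1}^k(1-7/Q_{n-1})\ge k-\frac12$.
\end{proof}

\subsection{The yield of a single threshold}
Let $U_t$ be the unharvested population started from $z_k$. It is nondecreasing between crashes, and every crash returns it to $z_k$. Let $\Psi(y)$ be the probability that it reaches $[y,\infty)$ before the first crash. For $z_k\le w\le\bar z$, the threshold-$w$ chain equals $U_t\wedge w$ after the first crash. In stationarity, the number of years since the last crash has the same geometric law as the number of years before the first one. Thus
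\begin{equation}\label{e:pi}
\pi_w([y,w])=\Psi(y),\qquad 0<y\le w .
\end{equation}

\begin{lm}\label{l:tail}
Let $y_n=z_n/L_{n-1}$. For $1\le n\le k$ and $y>0$ we have
\[
y\Psi(y)\le\mu_n\max(y,y_n).
\]
\end{lm}
\begin{proof}
The case $n=k$ is trivial. Suppose that the claim holds for $n+1$, so that $\Psi(y_{n+1})\le\mu_{n+1}$. When $U_t$ first reaches $[y_{n+1},\infty)$ it is at most $z_{n+1}$. This is because ordinary years and booms of type $j\le n$ multiply it by at most $L_n$, while booms of type $j>n$ cannot raise it above $z_{n+1}$. From that time on, a boom of type $n$ precedes the next crash with probability $1/(Q_n+1)$.

Now consider $V_t=\max(U_t,2z_{n+1})$, set to $0$ from the next crash or boom of type $n$ onwards. An ordinary year multiplies $V_t$ by at most $1+b_n$. A boom of type $j<n$ multiplies it by at most $Q_n$, and these booms have total probability at most $c/2$. A boom of type $j>n$ leaves it unchanged. With $\theta=1/(2Q_n)$, the mean one-year growth factor of $V_t^\theta$ is therefore at most
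\[
1-c+\theta b_n+\frac c2\,(Q_n^\theta-1)\le1 .
\]
So $V_t^\theta$ is a supermartingale that starts from $(2z_{n+1})^\theta$. The maximal inequality gives, for $y\ge y_{n+1}$,
\[
y\Psi(y)\le\mu_{n+1}\chi(y),\qquad\text{where}\quad \chi(y)=y\left(\frac1{Q_n+1}+\Big(\frac{2z_{n+1}}y\Big)^{\theta}\right).
\]
The function $\chi$ is increasing, $y_{n+1}<y_n$, and $\chi(y_{n+1})\ge y_{n+1}$. Using the induction hypothesis for $y<y_{n+1}$, we get $y\Psi(y)\le\mu_{n+1}\chi(y_n)$ for all $y\le y_n$. By \eqref{e:L},
\[
\Big(\frac{2z_{n+1}}{y_n}\Big)^\theta\le\Big(\frac{4Q_n}{Q_{n+1}}\Big)^\theta\le2e^{-Q_n/2}\le\frac1{Q_n(Q_n+1)} .
\]
Hence $\mu_{n+1}\chi(y_n)\le\mu_{n+1}y_n/Q_n=\mu_ny_n$. This proves the claim for $y\le y_n$. For larger $y$ it follows because $\Psi$ is nonincreasing.
\end{proof}

\begin{lm}\label{l:one}
$H(w)\le1$ for every $w>0$.
\end{lm}
\begin{proof}
If $w\le z_k$, then $H(w)=\bar G(w)\le\bar G(z_k)=H(z_k)$. If $w\ge\bar z$, then $H(w)=0$. So let $z_k\le w<\bar z$, and choose $n$ with $2z_{n+1}<w\le2z_n$, where $z_{k+1}=0$. We bound the contribution of each kind of year, using \eqref{e:pi} and Lemma \ref{l:tail}.

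In an ordinary year the harvest is at most $\Phi(w)-w\le b_n(w\wedge z_n)$. It is positive only if the next escapement equals $w$. These years contribute at most
\[
b_n(w\wedge z_n)\Psi(w\wedge z_n)\le b_n\mu_nz_n=v_n .
\]

A boom of type $j>n$ gives no harvest. A boom of type $n$ gives at most $z_n$, and only if the previous escapement exceeds $w/L_n\ge y_{n+1}$. It contributes at most $(c/Q_n)z_n\mu_{n+1}=v_n/Q_n$.

A boom of type $j<n$ gives at most $L_jw$, and only if the previous escapement exceeds $w/L_{n-1}$. We have
\[
w\Psi(w/L_{n-1})\le\mu_n\max(w,z_n)\le\frac2{b_n}.
\]
Together these booms contribute at most
\[
\frac2{b_n}\sum_{j=1}^{n-1}\frac{cQ_{j+1}}{Q_j}\le\frac4{Q_{n-1}} .
\]
Adding up, $H(w)\le v_n+5/Q_{n-1}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For each $\xi$, the function $s\mapsto\ln F(e^s,\xi)$ is nondecreasing and $1$-Lipschitz. It has slope $1$ near $-\infty$ and slope $0$ near $+\infty$. Convolve it with a centered Gaussian density of standard deviation $\delta$, add $\delta$, and call the result $\ln\tilde F(e^s,\xi)$. The new slope lies strictly between $0$ and $1$, and it tends to $1$ at $-\infty$. Also $\tilde F(x,\xi)/x$ has a finite positive limit at $0$. So $\tilde F$ satisfies (A1)--(A5) and 3), and
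\[
F\le\tilde F\le e^{2\delta}F .
\]
Take $\delta$ so small that $e^{2\delta}\le3/2$. The smoothed model has $r_s\ge z_k$ and $x_1\le3z_1$. By \eqref{e:L},
\[
x_1/r_s\le3Q_2\cdots Q_k\le3Q_k^2 .
\]
Since $3Q_0^2\le\tow(3)$ and $3Q_{n+1}^2\le\exp(3Q_n^2)$, this proves 1).

Run the threshold-$w$ chains of the two models in the same environment. If $w\ge z_k$, the ratio of their returns is at most $e^{2\delta}$ in a crash year. By \eqref{e:star}, this bound grows by a factor of at most $e^{2\delta}$ in each later year. If $w<z_k$, both chains stay at $w$. In either case Lemma \ref{l:one} gives
\[
\tilde H(w)\le1+\bar z\,\E\big[e^{2\delta\ell}-1\big],
\]
where $\ell$ is geometric on $\{1,2,\dots\}$ with parameter $c$. The right side does not depend on $w$ and tends to $1$ as $\delta\to0$. For small $\delta$, Lemmas \ref{l:basic}(d) and \ref{l:good} now give 2).
\end{proof}

\textit{\textbf{Biological interpretation:} The stock has several productive sizes, separated by ranges in which it grows very slowly. It pays to hold the stock at whichever productive size the environment has brought it to. A low threshold harvests a boom at once and gives up the many years of growth that would have followed. A high threshold leaves the stock in an unproductive range most of the time.}

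\subsection{Constant effort harvesting}
The other standard family of strategies does not avoid the loss.

\begin{prop}
In the piecewise linear model of Section \ref{s:model}, every constant effort strategy $X_t=(1-\theta)Y_t$, $0<\theta<1$, has yield at most $4$.
\end{prop}
\begin{proof}
Put $\vartheta=\theta/(1-\theta)$, so that the harvest in year $t$ is $\vartheta X_t$. If $\eps(0)<\vartheta$, then $\E X_t$ decays geometrically and the yield is $0$. Otherwise, since $\eps(z_k)=\eps(0)$, there is $w\in(z_k,K)$ with $\eps(w)=\vartheta/2$.

After the first crash we have $X_t\le U_t$, and hence $X_t\wedge w\le X_t^w$. By Lemma \ref{l:basic}(a), $\limsup_t\E[X_t\wedge w]\le2H(w)/\vartheta$. Let $\Delta_t=(X_t-w)^+$. By (A4) and (A5), after the first crash,
\[
(1+\vartheta)\Delta_{t+1}\le\big(F(X_t^w,\xi_{t+1})-w\big)^++\Delta_tf(w,\xi_{t+1}).
\]
All these variables are bounded, so taking expectations gives $\limsup_t\E\Delta_t\le2H(w)/\vartheta$. The yield is at most $4H(w)\le4$.
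\end{proof}

\section{A guarantee for bang-bang harvesting}

\begin{thm}\label{t:upper}
Assume \textup{(A1)--(A5)}. Let $\sigma^2=\E[((1-f(0))^+)^2]$, and suppose that
\[
R:=\min\left\{\frac{x_1}{r_s},\frac1{\sigma^2}\right\}<\infty ,
\]
where division by $0$ gives $\infty$. Then $\lambda^*\le(\log^*R+62)\,\lbb$.
\end{thm}

\begin{cor}
For $R>1$, the supremum of $\lambda^*/\lbb$ over all models that satisfy \textup{(A1)--(A5)} and $x_1/r_s\le R$ lies in $[\log^*R-5,\ \log^*R+62]$.
\end{cor}
\begin{proof}
The upper bound follows from Theorem \ref{t:upper}. The lower bound is trivial if $\log^*R\le5$. Otherwise apply Theorem \ref{t:lower} with $k=\log^*R-4$.
\end{proof}

The rest of this section proves Theorem \ref{t:upper}. If $x_1\le r_s$, then $\lambda^*=\lbb=M_{\det}$ by \eqref{e:prod} and Lemma \ref{l:basic}. We therefore assume that $r_s<x_1$. We fix an arbitrary strategy and bound $\av{\bar G^+}$. The states where noise dominates growth will contribute a bounded multiple of $\lbb$. The other states will be grouped into about $\log^*R$ windows, each of which contributes about $\lbb$.

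\subsection{Noise and surplus}
Let $x\in[0,K)$. The function $m\mapsto\E[f(x)\wedge m]$ is concave and increases from $0$ to $\E f(x)>1$. It takes the value $1$ at a unique point $M(x)\ge1$, and $M$ is continuous and nondecreasing. Define
\[
N(x)=f(x)\wedge M(x),\qquad g(x)=1-\frac{N(x)}{f(x)}=\Big(1-\frac{M(x)}{f(x)}\Big)^+ .
\]
We regard $N(x)$, which has mean one, as pure noise, and $g(x)\in[0,1)$ as the fraction of the return that is surplus. In particular,
\begin{equation}\label{e:Gg}
\bar G(x)=\E[F(x)g(x)].
\end{equation}
We measure surplus and noise by
\[
p(x)=\E g(x),\qquad q(x)=\E\big(\sqrt{N(x)}-1\big)^2=2-2\,\E\sqrt{N(x)} .
\]

\begin{lm}
The functions $p$ and $q$ are continuous on $[0,K)$. The function $p$ is nonincreasing, $q$ is nondecreasing, and $0<p\le\eps$.
\end{lm}
\begin{proof}
Continuity follows from dominated convergence. The surplus $g(x)$ is nonincreasing in $x$. Since $f>1$ on $\{g>0\}$ and $\E[fg]=\eps>0$, we have $0<p\le\eps$. For $x<y$ we claim that
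\[
\sqrt{N(y)}-\sqrt{N(x)}\le\frac{N(y)-N(x)}{2\sqrt{M(x)}} .
\]
If $N(y)\le N(x)$, this holds because both numbers are at most $M(x)$. If $N(y)>N(x)$, then $N(x)<f(y)\le f(x)$, so $N(x)=M(x)$ and the claim is the tangent line inequality. The right side has mean zero, so $q(y)\ge q(x)$. This is the single-crossing argument of \citet{KN63}.
\end{proof}

Since $x_1$ is not self-sustaining, $q(x_1)>0$. Also $\eps(x)\to0$ as $x\uparrow K$. We may therefore define
\[
w_1=\min\{x\ge0:p(x)\le2q(x)\},\qquad w_2=\min\{x\ge0:\eps(x)\le q(x)\},
\]
and $\kappa=q(w_1)$. Then $0\le w_1\le w_2<K$ and $\kappa>0$. Continuity and monotonicity give
\begin{align}
&p\ge2\kappa\ge2q\ \text{ on }(0,w_1], && p\le2\kappa\ \text{ on }[w_1,K),\label{e:w1}\\
&\eps\ge\max(q,\kappa)\ \text{ on }(0,w_2], && \eps\le q(w_2)\le q\ \text{ on }[w_2,K).\label{e:w2}
\end{align}

\subsection{States where noise dominates}

\begin{lm}\label{l:top}
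$\av{\bar G\1_{(w_2,K]}}\le19\lbb$.
\end{lm}
\begin{proof}
For $z\in(0,K)$ let $\psi(x)=x^2/(x+z)$. This function is nondecreasing and $1$-Lipschitz, and
\[
\psi(y)-\psi(x)-\psi'(x)(y-x)=\frac{z^2(y-x)^2}{(x+z)^2(y+z)} .
\]
For $x\le z$ we have $F(x)\ge xN(z)$ and $xN(z)+z\le z(\sqrt{N(z)}+1)^2$. Taking $y=xN(z)$ gives
\[
\E\psi(F(x))-\psi(x)\ge\frac{zx^2}{(x+z)^2}\,q(z).
\]
By Lemma \ref{l:basic}(b), $\pi_z([z/2,z])\le9\lbb/(zq(z))$.

Now let $w_2<y\le w<K$. Lemma \ref{l:comp}, applied to the stationary threshold-$w$ chain, gives $\pi_w([z/2,z])\le\pi_z([z/2,z])$. Summing over the points $z=2^{-i}w\ge y$, $i\ge0$, we get
\begin{equation}\label{e:tailpi}
y\,\pi_w([y,w])\le\frac{18\lbb}{q(w_2)} .
\end{equation}

Put $\hat\eps=\eps\wedge q(w_2)$, and for $x\le w$ define
\[
\varphi(x)=\int_0^x\hat\eps(y)\,dy=x\hat\eps(x)+\int_{(0,x]}y\,(-d\hat\eps)(y).
\]
This function is continuous and nondecreasing, and $\varphi\ge\bar G$ on $(w_2,w]$. By \eqref{e:w2}, the measure $-d\hat\eps$ on $(0,w]$ is carried by $(w_2,w]$ and has mass at most $q(w_2)$. Lemma \ref{l:comp}, Fubini's theorem and \eqref{e:tailpi} give
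\[
\av{\bar G\1_{(w_2,w]}}\le\pi_w(\varphi)\le\pi_w(\bar G)+18\lbb\le19\lbb .
\]
Since $\bar G\le K\eps(w)$ on $(w,K]$, we may let $w\uparrow K$.
\end{proof}

\subsection{Growth due to rare events}
Define
\[
D_1=20^6,\qquad D_{n+1}=\exp\big(\sqrt{D_n}/8\big),\qquad \eta_n=D_n^{-1/6}.
\]
The numbers $d_n=\sqrt{D_n}/32$ satisfy $d_1=250$ and $d_{n+1}=e^{2d_n}/32\ge e^{d_n}$. Also $\eta_1=1/20$ and $\sum_{n\ge2}20\eta_n<1$. It follows that, for every $n\ge1$,
\begin{equation}\label{e:D}
D_n>4\tow(n),\qquad \sum_{j=1}^n\frac1{1-10\eta_j}\le n+2 .
\end{equation}
Let $S_x(y)=\PP(F(x)\ge y)$, and for $v>0$ put
\[
J(x)=\int_0^\infty\big(D_1\kappa\wedge S_x(y)\big)\,dy,\qquad I_v(x)=\int_0^\infty\big(\kappa\wedge S_x(y)\big)\sqrt{v/y}\,dy .
\]
These functions count a return $y$ only up to a probability of order $\kappa$. They are continuous in $x$ by dominated convergence. Unlike $\bar G$, they are nondecreasing, so Lemma \ref{l:comp} applies to them.

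\begin{lm}\label{l:rare}
We have $\av{(J\wedge\bar G)\1_{(0,w_2]}}\le24\lbb$. If $0<v\le w_1$, then $\av{I_v\1_{(0,v]}}\le7\lbb$.
\end{lm}
\begin{proof}
Since $N-2\le2(\sqrt N-1)^2$, we have $(f-2)^+\le(f-N)+2(\sqrt N-1)^2$. Splitting the integral at $y=2x$ gives
\[
J(x)\le2xD_1\kappa+\E(F(x)-2x)^+\le2xD_1\kappa+\bar G(x)+2xq(x).
\]
The set $\{x\in(0,w_2]:\eps(x)\ge D_1\kappa\}$ is either empty or an interval $(0,w_3]$. On it $J\le5\bar G$ by \eqref{e:w2}. By Lemma \ref{l:comp} it contributes at most $\pi_{w_3}(J)\le5\lbb$.

On the rest of $(0,w_2]$ we have $\kappa\le\eps<D_1\kappa$, and so
\[
\bar G(x)=\kappa x\1_{\{\eps(x)\ge\kappa\}}+\int_\kappa^{D_1\kappa}x\1_{\{\eps(x)\ge s\}}\,ds .
\]
For $s>0$ the set $\{x>0:\eps(x)\ge s\}$ is either empty or an interval $(0,w]$ with $w<K$. Lemmas \ref{l:comp} and \ref{l:basic}(a) give $\av{x\1_{\{\eps(x)\ge s\}}}\le\lbb/s$. By the reverse Fatou lemma, this part contributes at most $(1+\ln D_1)\lbb\le19\lbb$. This proves the first bound.

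For the second bound let $0<x\le v$, and put $d=\E[\sqrt{f(x)}-\sqrt{N(x)}]$. We have $\sqrt f-\sqrt N=\sqrt f\,(1-\sqrt{1-g})\ge g/2$, so $d\ge\kappa\ge q(x)$ by \eqref{e:w1}. Split the integral at $y=4x$ and use $\sqrt N-2\le(\sqrt N-1)^2/4$. This gives
\[
I_v(x)\le2\sqrt{vx}\,\Big(2\kappa+\E\big(\sqrt{f(x)}-2\big)^+\Big)\le2\sqrt{vx}\,\Big(2d+d+\frac d4\Big)\le7d\sqrt{vx}.
\]
The function $\psi(x)=2\sqrt{vx}$ is $1$-Lipschitz on $[v,\infty)$, and
\[
\E\psi(F(x))-\psi(x)=2\sqrt{vx}\,\big(d-q(x)/2\big)\ge d\sqrt{vx}.
\]
Lemma \ref{l:basic}(b) gives $\pi_v(I_v)\le7H(v)$, and Lemma \ref{l:comp} finishes the proof.
\end{proof}

\subsection{States where growth dominates}
Fix $v\in(0,w_1]$. For $n\ge1$ put $a_n=v/D_{n+1}^2=ve^{-\sqrt{D_n}/4}$ and
\[
B_n=\{x\in(0,v]:S_x(a_n)\ge D_n\kappa\},\qquad A_n=\{x\in B_n:p(x)\ge D_n\kappa\}.
\]
The sets $A_n$ are the windows. The function $x\mapsto S_x(a_n)$ is nondecreasing and right-continuous. Hence so is $\1_{B_n}$ on $[0,v]$, and Lemma \ref{l:comp} gives
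\begin{equation}\label{e:B}
\av{\1_{B_n}}\le\pi_v(B_n).
\end{equation}

\begin{lm}\label{l:outside}
On $(w_1,K)$ we have $\bar G\le J$. On $(0,v]\setminus\bigcup_nA_n$ we have $\bar G\le J+I_v$.
\end{lm}
\begin{proof}
Let $s_x(y)=p(x)\wedge S_x(y)$, which is nonincreasing in $y$. By \eqref{e:Gg},
\[
\bar G(x)=\int_0^\infty\E\big[g(x)\1_{\{F(x)\ge y\}}\big]\,dy\le\int_0^\infty s_x(y)\,dy .
\]
The first claim now follows from \eqref{e:w1}. It does not involve $v$ and holds also when $w_1=0$.

If $x\le v$ lies in no window, then $s_x(a_n)<D_n\kappa$ for all $n$. For $y\ge a_1$ this gives $s_x(y)\le D_1\kappa\wedge S_x(y)$. For $a_{n+1}\le y<a_n$ it gives
\[
s_x(y)\le D_{n+1}\kappa=\kappa\sqrt{v/a_n}\le\kappa\sqrt{v/y}.
\]
For such $y$ we also have $s_x(y)\le S_x(y)\sqrt{v/y}$. Integrating over $y$ proves the second claim.
\end{proof}

The next lemma is the reason for the iterated logarithm. When the surplus is $D$ times the noise, the population can grow by a factor that is exponential in $\sqrt D$ before the noise has any effect.

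\begin{lm}\label{l:window}
Let $n\ge1$.
\begin{itemize}
\item[(a)] $\pi_v([a_n/2,v])\ge(1-3\eta_n)\,\pi_v(B_n)$.
\item[(b)] If $0<w\le v$ and $p(w)\ge D_n\kappa$, then
\[
H(w)\ge(1-7\eta_n)\,\bar G(w)\,\pi_v([a_n/2,v]).
\]
\end{itemize}
\end{lm}
\begin{proof}
We drop the index $n$. If $D\kappa>1$ there is nothing to prove. Otherwise $\tau=\lceil1/(\kappa\sqrt D)\rceil$ satisfies $\tau\kappa\le2/\sqrt D=2\eta^3$ and $\tau D\kappa\ge\sqrt D$.

Let $Z_t$ be the escapement chain of a threshold $w\le v$, started from any point of $(0,w]$. Let $N_t$ and $g_t$ be the values of $N(w)$ and $g(w)$ in the environment $\xi_t$. By (A5) and the inequality $1/(1-g)\ge e^g$,
\begin{equation}\label{e:step}
Z_t\ge\min\{w,\ Z_{t-1}N_te^{g_t}\}.
\end{equation}
The product $W_t=N_1\cdots N_t$ is a martingale. So $(\sqrt{W_t}-1)^2$ is a submartingale, and its mean is $2-2(1-q(w)/2)^t\le t\kappa$. By Doob's inequality, the event
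\[
\Omega=\Big\{\max_{t\le\tau}|\sqrt{W_t}-1|\le\eta\Big\}
\]
has probability at least $1-2\eta$. On $\Omega$ we have $W_t/W_s\ge\rho:=1-4\eta\ge4/5$ for all $s,t\le\tau$. Iterating \eqref{e:step}, we get on $\Omega$
\begin{equation}\label{e:path}
Z_t\ge\rho\min\{w,\ Z_se^{g_{s+1}+\dots+g_t}\},\qquad 0\le s\le t\le\tau .
\end{equation}

(a) Take $w=v$ and $Z_0=x\in B$. With probability at least $1-e^{-\sqrt D}\ge1-\eta$, there is $t\in\{1,\dots,\tau\}$ with $F(x,\xi_t)\ge a$. Suppose that $\Omega$ also occurs. Then $Z_{t-1}\ge\rho x$ by \eqref{e:path}, so $Z_t\ge\rho a$ by (A4) and \eqref{e:star}. Using \eqref{e:path} again, $Z_\tau\ge\rho^2a\ge a/2$. The invariance of $\pi_v$ gives (a).

(b) Start from $Z_0\ge wa/(2v)=(w/2)e^{-\sqrt D/4}$. By Lemma \ref{l:basic}(c), these starting points have $\pi_w$-measure at least $\pi_v([a/2,v])$. The sum $g_1+\dots+g_\tau$ has mean at least $\sqrt D$, and its variance is at most its mean. By Chebyshev's inequality it is at least $\sqrt D/2$ with probability at least $1-4/\sqrt D\ge1-\eta$. If $\Omega$ also occurs, then $Z_\tau\ge\rho w$ by \eqref{e:path}. By invariance,
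\[
\int x\,\pi_w(dx)\ge(1-4\eta)(1-3\eta)\,w\,\pi_v([a/2,v]).
\]
Lemma \ref{l:basic}(a) gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Since $r_s<x_1$ and $\sigma^2<1$, we have $R>1$. Put $\ell=\log^*R\ge1$. We split $(0,K]$ into five intervals, some of which may be empty. Note that $q=0$ on $(0,r_s]$, so $r_s\le w_1$.

On $(0,r_s]$ we have $\bar G=H\le\lbb$. On $(w_1,w_2]$ we have $\bar G=J\wedge\bar G$ by Lemma \ref{l:outside}. The interval $(w_2,K]$ is covered by Lemma \ref{l:top}. Two intervals remain.

\textit{The interval $(r_s,x_1\wedge w_1]$.} Use the windows for $v=x_1\wedge w_1$. We first check that only $A_1,\dots,A_\ell$ are needed. If $R=\sigma^{-2}$, then $\kappa\ge q(0)\ge\sigma^2/4$. By \eqref{e:D}, for $n>\ell$ we have $D_n\kappa>1$, so $A_n$ is empty. If $R=x_1/r_s$, then $a_\ell\le x_1/R=r_s$. For $x>r_s$ this gives $S_x(a_\ell)\ge\PP(f(x)\ge1)\ge p(x)$. Hence any such $x$ that lies in $A_n$ for some $n>\ell$ also lies in $A_\ell$. By Lemma \ref{l:outside}, on this interval,
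\[
\bar G\le J\wedge\bar G+I_v+\sum_{n=1}^\ell\bar G\1_{A_n}.
\]
Lemma \ref{l:window} shows that $\bar G(w)\pi_v(B_n)\le\lbb/(1-10\eta_n)$ for every $w\in A_n$. By \eqref{e:B} and \eqref{e:D},
\[
\sum_{n=1}^\ell\av{\bar G\1_{A_n}}\le(\ell+2)\lbb .
\]

\textit{The interval $(x_1,w_1]$.} Now use the windows for $v=w_1$. Suppose that some window meets this interval, and let $m$ be the largest index with $p(x_1)\ge D_m\kappa$. Only $A_1,\dots,A_m$ can meet the interval. Each nonempty $B_n$ is an interval with right endpoint $v$, so $B_1\cup\dots\cup B_m=B_j$ for some $j\le m$. On $(x_1,w_1]$ we thus have
\[
\bar G\le J\wedge\bar G+I_v+M_{\det}\1_{B_j}.
\]
Apply Lemma \ref{l:window}(a) with $n=j$, and Lemma \ref{l:window}(b) with $n=m$ and $w=x_1$. Since $a_m\le a_j$, \eqref{e:B} gives
\[
M_{\det}\av{\1_{B_j}}\le\frac{\bar G(x_1)\,\pi_v([a_m/2,v])}{1-3\eta_1}\le\frac{H(x_1)}{1-10\eta_1}\le2\lbb .
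\]
If no window meets the interval, this term is absent.

We now add the bounds. The terms $J\wedge\bar G$ occur on disjoint parts of $(0,w_2]$, and there are two terms $I_v$. By \eqref{e:prod} and Lemmas \ref{l:top} and \ref{l:rare},
\[
\lambda\le\big(1+19+24+7+7+(\ell+2)+2\big)\lbb=(\ell+62)\lbb .
\]
The strategy was arbitrary, so the theorem follows.
\end{proof}

\textit{\textbf{Biological interpretation:} Two productive stock sizes act as separate sources of yield only if the population cannot grow from one to the other before the environment disturbs it. Under compensation, smaller stocks grow faster and are disturbed less. Each further source of yield therefore requires one more exponential in the range of stock sizes.}

\section{Depensation and overcompensation}\label{s:assumptions}

We finish by showing that Theorem \ref{t:upper} needs both (A4) and (A5). The definitions of $x_1$, $r_s$, $\lambda^*$ and $\lbb$, and the bound \eqref{e:prod}, are unchanged.

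\begin{prop}
For every integer $k\ge2$ there is a model that satisfies \textup{(A1)--(A4)} and has $x_1/r_s\le2$ and $\lambda^*\ge\frac k4\lbb$.
\end{prop}
\begin{proof}
For $0\le n<k$ let $z_n=1+n/(2k)$, and let $\omega_n$ be probabilities proportional to $k^{-n}$. Put $d=\omega_{k-1}/(4k)$, $d_n=d/\omega_n$ and $c=d/2$. With probability $c\omega_n$ the recruitment is $z_n(x\wedge1)$, which we call a reset of type $n$. In all other years it is
\[
\Phi(x)=\min\Big\{2,\ x+\sum_n(d_n-|x-z_n|)^+\Big\}.
\]
The intervals $(z_n-d_n,z_n+d_n)$ are disjoint, so $\Phi$ is nondecreasing. Assumptions (A1)--(A4) hold, $r_s\ge1$ and $x_1\le2$.

Consider the strategy that does not harvest below $1$ and otherwise rounds the return down to the nearest $z_n$. It spends a fraction $\omega_n$ of the time at $z_n$, and its yield is $(1-c)kd\ge3kd/4$.

A threshold $w$ earns at most $2c=d$ from resets. It earns something from the other years only if $|w-z_n|<d_n$ for some $n$, and then at most $d_n$ per year. Moreover, the last reset must have had type at least $n$, because $z_n-d_n$ is a fixed point of $\Phi$. This has probability at most $2\omega_n$. Hence $\lbb\le3d$.
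\end{proof}

\begin{prop}
There is a constant $c_0>0$ with the following property. For all large $R$ there is a model that satisfies \textup{(A1)--(A3)} and \textup{(A5)} and has $x_1/r_s\le R$ and $\lambda^*\ge c_0\sqrt R\,\lbb$.
\end{prop}
\begin{proof}
Let $b$ be continuous and nonincreasing, with $b=1$ on $[0,1]$ and $b=e^{-\sqrt R}$ on $[2,\infty)$. The recruitment is $R(x\wedge R)$ with probability $R^{-1/2}$, it is $2(x\wedge R)$ with probability $1/4$, and otherwise it is $xb(x)$. The stated assumptions hold, $r_s\ge1$ and $x_1\le R$. Under any strategy the population eventually enters $[0,R^2]$ and stays there, so we only consider these states.

Take the strategy that leaves $R$ if $Y_t\ge R$ and leaves $Y_t\wedge1$ otherwise. After a fall from $R$, it needs $O(\sqrt R)$ doublings to reach $1$. It then waits $\sqrt R$ years on average to return to $R$. So the escapement equals $R$ with frequency at least of order $R^{-1/2}$. Each such year has expected harvest at least $R^{-1/2}(R^2-R)$. Hence $\lambda^*$ is at least of order $R$.

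Now take a threshold $w$. Since $\bar G(x)\le(\sqrt R+1)(x\wedge R)$, it suffices by \eqref{e:prod} to show that $\av{x\wedge R}=O(1)$ uniformly in $w$. This is clear for $w<2$, so let $w\ge2$.

The mean one-year increment of $\max(\ln x,-\sqrt R/2)$ is at most $1-\frac14\sqrt R\,\1_{\{x\ge2\}}$. Therefore $\av{\1_{\{x\ge2\}}}\le4/\sqrt R$. Two doublings lead from $[1/2,\infty)$ into $[2,\infty)$, so $\av{\1_{\{x\ge1/2\}}}\le64/\sqrt R$. The mean increment of $x\wedge1$ is at least $\frac14x\1_{\{x\le1/2\}}-\1_{\{x>1\}}$. It follows that $\av{x\wedge1}=O(R^{-1/2})$. Finally,
\[
\E[F(x)\wedge R]\le\sqrt R\,(x\wedge1)+\tfrac12(x\wedge R)+2 .
\]
Averaging over time gives $\av{x\wedge R}=O(1)$.
\end{proof}

\textit{\textbf{Biological interpretation:} Depensation can place barriers between productive sizes that are very close together. Overcompensation can make intermediate sizes both unproductive and prone to collapse. A strategy with two escapement levels avoids those sizes, but a single high threshold cannot.}

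\appendix
\section{Properties of the threshold chains}\label{s:app}

\begin{proof}[Proof of Lemma \ref{l:basic}]
The random map $x\mapsto F(x,\xi)\wedge w$ is continuous and nondecreasing on $[0,w]$, and $X^w_t$ starts from the largest state. Its laws therefore decrease stochastically and converge weakly. By the Feller property the limit $\pi_w$ is invariant.

(a) and (b). Let $X$ have law $\pi_w$ and be independent of $\xi_1$, and put $Y=F(X,\xi_1)$. Then $Y\wedge w$ has law $\pi_w$, so
\[
\E[\psi(Y)-\psi(X)]=\E[\psi(Y)-\psi(Y\wedge w)]\le\E(Y-w)^+=H(w).
\]
This is (b). For $\psi(x)=x$ there is equality, which gives $H(w)=\pi_w(\bar G)$. The inequality in (a) holds because $\eps$ is nonincreasing. If $w$ is self-sustaining, then $X^w_t=w$ for all $t$.

(c) By (A4), \eqref{e:star} and induction, $X_t^w\ge(w/v)X_t^v$ for all $t$. Stochastic order is preserved under weak limits.

(d) The escapement of the threshold strategy is at most $X^w_t$, so its yield is at most $H(w)$. Let $w<K$, and choose $v\in(0,w]$ with $\E\ln f(v)>0$. While the escapement is below $v$, its logarithm dominates a random walk with positive drift. So it visits $[v,w]$ infinitely often. Since $\E f(w)>1$, there is $s>1$ with $\PP(f(w)\ge s)>0$. A run of a bounded number of years with $f(w,\xi_t)\ge s$ leads from $[v,w]$ to $w$. Hence the escapement hits $w$ almost surely, and from then on it agrees with $X_t^w$. The two expected harvests in year $t+1$ differ by at most $\E F(w)$ times the probability that the chains have not met by year $t$. The yield therefore equals $H(w)$.

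Finally, $\ln(X^v_t/v)$ dominates a random walk with positive drift that is reflected downwards at $0$. The laws of this walk are tight. So $\pi_v(\{0\})=0$, and (a) gives $\lbb\ge H(v)>0$.
\end{proof}

\end{document}
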